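# BOOSTED CURRICULUM VALUE ITERATION WITH ARBITRARILY WEAK REGRESSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boosted curriculum reinforcement learning (BCRL) solves each task by adding one fitted residual to the action-value function of the previous task. If the Bellman operator is $L$-Lipschitz and the regressor has relative error $\lambda$, its convergence theorem guarantees progress only for $\lambda<(1-L)/(1+L)$. In this paper, we remove this restriction by changing the regression targets, still using one backup and one regression per iteration. In the supremum norm, given a bound on the initial error, the factor $L(1+\lambda)$ of the theorem becomes $L(1-\lambda)$. In the $L_2$-norm, the limiting error ratio becomes $\lambda/\sqrt{1-L^2(1-\lambda^2)}$. Both results give progress for every $\lambda<1$. When all fitted residuals are kept, the error vanishes at the respective rates $L+\lambda-L\lambda$ and $(L+\lambda)/(1+L\lambda)$. We prove matching black-box lower bounds for all four results. Finally, we show that $L_1$ is the only $L_p$-norm in which the original restriction is necessary.

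## 1 INTRODUCTION

Value-based reinforcement learning (RL) alternates Bellman backups with regression. Boosting allows the regressors to stay small, because the action-value function is built as a sum of them. Boosted fitted $Q$-iteration (B-FQI) adds a regressor after every backup (Tosatto et al., 2017). BCRL adds only one for each task of a curriculum, and refits it after every backup (Klink et al., 2022).

The analysis of both methods assumes that the Bellman operator is $L$-Lipschitz and that the regressor fits each target with relative error at most $\lambda$. In supervised boosting, any $\lambda<1$ is sufficient. Here, an improvement over the initial estimate is guaranteed only for $\lambda<(1-L)/(1+L)$. For $L=0.99$, the supposedly weak regressor must be accurate to about half a percent.

In this paper, we show that this requirement comes from the choice of regression targets, and we determine what the best choice achieves. We truncate the targets in the supremum norm, and we feed past errors back into them in the $L_2$-norm. The resulting constants are as follows.

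| | Previous bound | Supremum norm | $L_2$-norm |
|---|---|---|---|
| One residual per task: limiting error ratio | $\dfrac{\lambda}{1-L(1+\lambda)}$ | $\kappa_\infty=\dfrac{\lambda}{1-L(1-\lambda)}$ | $\kappa_2=\dfrac{\lambda}{\sqrt{1-L^2(1-\lambda^2)}}$ |
| One residual per backup: convergence rate | $L+\lambda+L\lambda$ | $\rho_\infty=L+\lambda-L\lambda$ | $\rho_2=\dfrac{L+\lambda}{1+L\lambda}$ |

The four new constants are below one for all $L,\lambda<1$, and none can be improved under the two assumptions above. The supremum-norm results are relative to a known bound on the initial error, and they are exactly optimal for every number of iterations. The ratio $\kappa_2$ holds in mean square over a random stopping iteration.

## 2 RELATED WORK

The closest results are the convergence theorems of Klink et al. (2022) and Tosatto et al. (2017), recalled in Section 3.2. Xia & Wainwright (2022) combine residual fitting with Krylov methods for policy evaluation. For least squares over a linear space, the approximation factor $1/\sqrt{1-L^2}$ is classical (Tsitsiklis & Van Roy, 1999), and its optimality is studied by Mou et al. (2020). That argument uses the non-expansiveness of the projection, whereas our regressor may be discontinuous.

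Two ways of coping with weak regressors are known in convex optimization: fitting the same target repeatedly, and carrying the unfitted part over to the next target (Grubb & Bagnell, 2011). The second is the error feedback used with compressed gradients (Seide et al., 2014; Gruntkowska et al., 2023). It has been extended to variational inequalities (Beznosikov et al., 2022) and temporal-difference learning (Mitra et al., 2024). Our $L_2$ methods are instances of this idea, and linear convergence of a growing ensemble is not new in itself. Tight analyses exist for specific gradient methods with error feedback or relative errors (Berg Thomsen et al., 2025; Vernimmen & Glineur, 2025). To our knowledge, the optimal constants for contractions, taken over all choices of targets, were not known.

Clipping Bellman errors is a common heuristic (Mnih et al., 2015), and coordinatewise enclosures appear in supremum-norm fixed-point algorithms (Shellman & Sikorski, 2003). Our lower bounds for growing ensembles use the resisting-oracle method of Nemirovski & Yudin (1983), which Park & Ryu (2022) applied to exact fixed-point iterations.

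## 3 PRELIMINARIES

### 3.1 DEFINITIONS AND NOTATION

A curriculum is a sequence of discounted Markov decision processes $\mathcal T_1,\dots,\mathcal T_n$ with a common state-action space $\mathcal X$. Task $t$ has optimal Bellman operator $T_t^*$, optimal action-value function $Q_t^*$, and initial estimate $Q_t^0$. All functions are bounded and measurable. We consider the supremum norm $\|\cdot\|_\infty$ and the $L_p(\mu)$-norms $\|\cdot\|_p$, for a distribution $\mu$ on $\mathcal X$.

**Operators.** Within a task, we work with residuals $h=Q-Q_t^0$ and define

$$Uh\triangleq T_t^*(Q_t^0+h)-Q_t^0,\qquad h^*\triangleq Q_t^*-Q_t^0 .$$

Thus $Uh^*=h^*$, and $\|h^*\|$ is the initial error. The truncation $\beta_B$ clips a function pointwise to $[-B,B]$, and $S$ denotes the regression operator. In the norm under consideration, we assume that for some $L,\lambda\in(0,1)$,

$$\|Uh-Uh'\|\le L\|h-h'\|,\qquad \|y-Sy\|\le\lambda\|y\|\qquad\text{for all }h,h',y. \tag{1}$$

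In the supremum norm, the first condition always holds with $L$ equal to the discount factor.

### 3.2 BOOSTED APPROXIMATE VALUE ITERATION

The iteration analyzed for BCRL is $h_0=0$, $h_{k+1}=SUh_k$, with estimates $Q_t^k=Q_t^0+h_k$.

**Theorem 1.** *(Theorem 2 of Klink et al. (2022)). Under (1), BCRL satisfies*

$$\|Q_t^k-Q_t^*\|\le\Big(\lambda\sum_{i=0}^{k-1}(L(1+\lambda))^i+(L(1+\lambda))^k\Big)\|Q_t^0-Q_t^*\|. \tag{2}$$

Their Corollary 1 concludes that the limiting error ratio is below $\epsilon\le1$ when

$$\lambda<\frac{\epsilon(1-L)}{1+L\epsilon}. \tag{3}$$

A sharper analysis of the same iteration cannot relax (3). For a task with one state, one action, discount factor $L$, and $S=(1+\lambda)I$, the limit of (2) is attained, and the iterates diverge if $L(1+\lambda)\ge1$.

B-FQI iterates $h_{k+1}=h_k+S(Uh_k-h_k)$. Each step multiplies its error by at most $L+\lambda(1+L)$ (Tosatto et al., 2017).

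## 4 BOOSTING WITH MODIFIED REGRESSION TARGETS

### 4.1 BOOSTING SCHEMES

A *scheme* knows $L$ and $\lambda$ and starts from $h_0=0$. In round $k=1,\dots,K$, it

1. observes the backup $Uh_{k-1}$;
2. chooses a target $z_k$, in any way, from what it has observed;
3. observes $f_k=Sz_k$ and chooses $h_k$.

Its output is $h_K$. A scheme is *single-residual* if each $h_k$ is a scalar multiple of one of $f_1,\dots,f_k$, as in BCRL. It is *cumulative* if each $h_k$ lies in their span, as in B-FQI. These conditions express that only functions represented by the model can be backed up.

### 4.2 TRUNCATED AND ACCUMULATED TARGETS

Our single-residual schemes set $h_{k+1}=Sz_{k+1}$, with targets

$$z_{k+1}=\beta_{B_k}Uh_k\qquad\text{(supremum norm)}, \tag{4}$$

$$z_{k+1}=z_k+\alpha\big((1-\lambda^2)Uh_k-h_k\big),\quad z_0=0\qquad(L_2\text{-norm}). \tag{5}$$

Our cumulative schemes set $h_{k+1}=h_k+Sz_{k+1}$, with targets

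$$z_{k+1}=\beta_{B_k}(Uh_k-h_k)\qquad\text{(supremum norm)}, \tag{6}$$

$$z_1=\frac{Uh_0}{1+L\lambda},\quad z_{k+1}=\frac{1-\lambda^2}{(1+L\lambda)^2}(Uh_k-h_k)+\rho_2^2\,(z_k-Sz_k)\quad(k\ge1,\ L_2\text{-norm}). \tag{7}$$

Section 5 specifies the levels $B_k$, the step size $\alpha$, and a random stopping round $J$ for (5).

---

**Algorithm 1:** BCRL with modified targets

**Input:** tasks $\mathcal T_1,\dots,\mathcal T_n$, estimate $Q_1^0$, number of rounds $K$.

**For** $t=1,\dots,n$:

1. Set $h_0=z_0=0$.
2. For $k=0,\dots,K-1$, form $z_{k+1}$ by one of (4)–(7), fit $Sz_{k+1}$, and update $h_{k+1}$.
3. Set $Q_{t+1}^0=Q_t^0+h_K$, using $h_J$ instead of $h_K$ for rule (5).

**Output:** $Q_{n+1}^0$.

---

**Remarks.** The pseudocode of BCRL truncates the regressor after fitting, a step that plays no role in Theorem 1. Rule (4) truncates before fitting, which reduces the error that (1) allows the regressor to make. Rules (5) and (7) store one additional target, and the Bellman operator is never applied to it.

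## 5 THEORETICAL ANALYSIS

We first bound the errors of the four schemes and then show that the bounds are optimal. Assumption (1) holds throughout, and all proofs are in Appendix A.

### 5.1 CONVERGENCE GUARANTEES

**Theorem 2.** *Consider rule (4) in the supremum norm.*

*(a) Let $D\ge\|Q_t^0-Q_t^*\|_\infty$ and $B_k=(1-L\epsilon_k)D$, with $\epsilon_k$ as below. Then*

$$\|Q_t^k-Q_t^*\|_\infty\le\epsilon_kD,\qquad \epsilon_k\triangleq\lambda\sum_{i=0}^{k-1}(L(1-\lambda))^i+(L(1-\lambda))^k. \tag{8}$$

*(b) If no bound $D$ is available, let $B_k=\theta_k\|Uh_k\|_\infty$, where $\bar\epsilon_0=1$ and*

$$r_k=L\bar\epsilon_k,\qquad\theta_k=\frac{1-r_k}{1-r_k+2\lambda r_k},\qquad\bar\epsilon_{k+1}=r_k+\theta_k\lambda(1+r_k).$$

*Then $\|Q_t^k-Q_t^*\|_\infty\le\bar\epsilon_k\|Q_t^0-Q_t^*\|_\infty$. For every $k\ge1$, $\bar\epsilon_k$ is strictly smaller than both one and the coefficient in (2).*

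The coefficient in (8) is that of (2) with one sign reversed, and it decreases to $\kappa_\infty<1$. Part (b) gives a smaller gain, but needs no knowledge of the initial error. The $L_2$ result needs none either.

**Theorem 3.** *Consider rule (5) in the $L_2$-norm, with $0<\alpha<1/6$. Let $q=1-\alpha^2(1-\lambda^2)(1-L^2(1-\lambda^2))$, and draw $J\in\{0,\dots,K-1\}$ with $\Pr(J=k)\propto q^{-k}$. Then*

$$\mathbb E\|Q_t^J-Q_t^*\|_2^2\le\frac1{1-6\alpha}\Big((1+4\alpha)\kappa_2^2+\frac{\alpha q^K}{1-q^K}\Big)\|Q_t^0-Q_t^*\|_2^2. \tag{9}$$

The transient in (9) is geometric, although it can be slower than the one in (2). Any ratio above $\kappa_2$ is reached by taking $\alpha$ small and $K$ large. We now apply both theorems along the curriculum.

**Corollary 1.** *Let $Q_0^*=Q_1^0$, $\delta_t\ge\|Q_t^*-Q_{t-1}^*\|$, and $\epsilon\in(0,1)$. Suppose that*

$$\lambda<\frac{\epsilon(1-L)}{1-L\epsilon}\ \ \text{(supremum norm, }\delta_t\text{ known)}\qquad\text{or}\qquad\lambda^2<\frac{\epsilon^2(1-L^2)}{1-L^2\epsilon^2}\ \ (L_2\text{-norm}). \tag{10}$$

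*Then Algorithm 1, with one residual per task and $K$ depending only on $L,\lambda,\epsilon$, achieves*

$$\mathbb E\|Q_{n+1}^0-Q_n^*\|\le\sum_{t=1}^n\epsilon^{n-t+1}\delta_t.$$

Unlike (3), the conditions (10) tend to $\lambda<1$ as $\epsilon\to1$. Thus, any weak regressor can follow an arbitrarily long curriculum, with error proportional to the largest step between tasks. Progress is also possible in the intermediate norms.

**Proposition 1.** *For every $1<p<\infty$ and $L,\lambda\in(0,1)$, there are a single-residual scheme and a constant $\epsilon<1$, depending only on $p,L,\lambda$, such that $\mathbb E\|h_K-h^*\|_p\le\epsilon\|h^*\|_p$.*

Keeping all residuals removes the limiting error.

**Theorem 4.** *(a) If $D\ge\|Q_t^0-Q_t^*\|_\infty$, rule (6) with $B_k=(1-L)\rho_\infty^kD$ satisfies*

$$\|Q_t^k-Q_t^*\|_\infty\le(L+\lambda-L\lambda)^kD.$$

*(b) Rule (7) satisfies*

$$\|Q_t^k-Q_t^*\|_2\le\sqrt{1+L\lambda}\,\Big(\frac{L+\lambda}{1+L\lambda}\Big)^k\|Q_t^0-Q_t^*\|_2.$$

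In (a), one can always take $D=\|Uh_0\|_\infty/(1-L)$. In both cases, $O(1/((1-L)(1-\lambda)))$ regressors halve the bound. For comparison, fitting each B-FQI target $m$ times gives the factor $L+(1+L)\lambda^m$ per backup, which costs an additional factor of order $\log(1/(1-L))$ in regressors.

### 5.2 LOWER BOUNDS

An *instance* is any pair of maps $(U,S)$ satisfying (1), which is all that the proof of Theorem 1 uses. In the following, $\mathcal X$ is a suitable finite set whose size may depend on all parameters, $\mu$ is uniform, and the scheme is told $\|h^*\|>0$.

**Theorem 5.** *Let $K\ge1$ and $\delta>0$. For every single-residual scheme, possibly randomized, there is an instance on which $\|h_K-h^*\|\ge\epsilon\|h^*\|$ with probability at least $1-\delta$, in each of these cases:*

*(a) the supremum norm, with $\epsilon=\epsilon_K$ from (8);*

*(b) the $L_2$-norm, with any $0<\epsilon<\kappa_2$;*

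*(c) the $L_1$-norm, with any $0<\epsilon<1$ such that $\lambda>\epsilon(1-L)/(1+L\epsilon)$.*

Parts (a) and (b) match Theorem 2(a) and the limit of Theorem 3. Part (c) shows that the threshold (3) is sharp in $L_1$, so any improvement of it must use the geometry of the norm. The restriction to single residuals matters here. If large temporary ensembles are allowed, one can apply Theorem 4 and then compress the result with one regression, obtaining a ratio close to $\lambda$.

**Theorem 6.** *Let $K\ge1$. For every deterministic cumulative scheme, there is a supremum-norm instance with $\|h_K-h^*\|_\infty\ge\rho_\infty^K\|h^*\|_\infty$, and an $L_2$ instance with $\|h_K-h^*\|_2\ge\rho_2^K\|h^*\|_2$. Both statements remain true if the scheme may back up any number of functions in the current span between regressions.*

Hence, Theorem 4(a) is exactly optimal, and Theorem 4(b) is optimal within a factor $\sqrt2$, for all $K$, $L$, and $\lambda$.

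## 6 NUMERICAL COMPARISON

The table evaluates the formulas at $L=0.99$. A dash means that the bound diverges.

| | $\lambda=0.005$ | $\lambda=0.1$ | $\lambda=0.5$ |
|---|---|---|---|
| Limiting ratio of Theorem 1 | 0.990 | – | – |
| $\kappa_\infty$ | 0.334 | 0.917 | 0.990 |
| $\kappa_2$ | 0.035 | 0.580 | 0.971 |
| Rate bound of B-FQI | 0.99995 | – | – |
| $\rho_\infty$ | 0.99005 | 0.99100 | 0.99500 |
| $\rho_2$ | 0.99010 | 0.99181 | 0.99666 |

To halve the $L_2$ error with one residual, (3) requires $\lambda$ below about $0.0033$, while (10) allows about $0.081$.

## 7 CONCLUSION

We showed that suitable regression targets let boosted value iteration make progress with any weak regressor, even with one residual per task, and we identified the optimal constants in the supremum and $L_2$-norms. Like Theorem 1, our results concern exact backups and do not include sampling error. The lower bounds use general Lipschitz maps, so they leave open whether further structure of Bellman operators can help. The optimal supremum-norm ratio without a bound on the initial error, and the optimal constants for other values of $p$, also remain open.

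## A ADDITIONAL LEMMAS AND PROOFS

### A.1 CONVERGENCE GUARANTEES

**Lemma 1.** *If $\|y-g\|_\infty\le R$ and $B\ge0$, then*

$$\|S\beta_By-g\|_\infty\le\max\{R,\|g\|_\infty-B\}+\lambda B.$$

*Proof.* At points where $|y|\le B$, we have $|\beta_By-g|\le R$. Where $y>B$, we have $B-g\le y-g\le R$ and $g-B\le\|g\|_\infty-B$. The case $y<-B$ is symmetric. By (1), regression adds an error of at most $\lambda B$. $\square$

*Proof of Theorem 2.* (a) The coefficients satisfy

$$\epsilon_0=1,\qquad\epsilon_{k+1}=L\epsilon_k+\lambda(1-L\epsilon_k). \tag{11}$$

The right-hand side increases with $\epsilon_k$, and $\epsilon_1<1$. Hence the sequence is positive and strictly decreasing, and $B_k\ge0$. Suppose that $\|h_k-h^*\|_\infty\le\epsilon_kD$. Apply Lemma 1 with $y=Uh_k$, $g=h^*$, and $R=L\epsilon_kD$. Since $\|h^*\|_\infty-B_k\le R$, the new error is at most $R+\lambda B_k=\epsilon_{k+1}D$.

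(b) Write $D=\|h^*\|_\infty$, and suppose that $\|h_k-h^*\|_\infty\le\bar\epsilon_kD$ with $0<\bar\epsilon_k\le1$. Then $\|Uh_k-h^*\|_\infty\le r_kD$, so

$$\theta_k(1-r_k)D\le B_k\le\theta_k(1+r_k)D.$$

Lemma 1 gives

$$\|h_{k+1}-h^*\|_\infty\le\max\{r_k+\lambda\theta_k(1+r_k),\ 1-(1-\lambda)\theta_k(1-r_k)\}\,D.$$

By the choice of $\theta_k$, both entries equal $\bar\epsilon_{k+1}$, and the second is below one. The coefficient in (2) obeys the same recursion with $\theta_k$ replaced by one. Since $\theta_k<1$, the strict comparison follows by induction. $\square$

*Proof of Theorem 3.* Let $a=1-\lambda^2$ and $b=1-aL^2$, so that $\lambda^2\le b\le1$, $\kappa_2^2=\lambda^2/b$, and $q=1-\alpha^2ab$. Assumption (1) gives $S0=0$, so $h_k=Sz_k$ also holds for $k=0$. Fix $k$, write $z=z_k$, $h=h_k$, $y=Uh$, and $v=h-ay$, and define

$$F_k=b\|h-h^*\|^2,\qquad G=a\|z-y\|^2,\qquad N=\lambda^2\|h^*\|^2.$$

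Since $a+\lambda^2=1$, the function

$$\phi(x)=\|h-x\|^2-a\|y-x\|^2-\lambda^2\|x\|^2$$

is affine, with gradient $-2v$. The two conditions in (1) give $\phi(h^*)\ge F_k-N$ and $\phi(z)\le-G$, respectively. Therefore

$$2\langle v,z-h^*\rangle=\phi(h^*)-\phi(z)\ge F_k+G-N. \tag{12}$$

Next, expanding squares shows that

$$\|h-az\|^2-\lambda^2\|h\|^2=a\big(\|h-z\|^2-\lambda^2\|z\|^2\big)\le0.$$

Writing $v=(h-az)+a(z-y)$ and using $\lambda^2\le b$, we obtain

$$\|v\|^2\le2\lambda^2\|h\|^2+2G\le4N+4F_k+2G. \tag{13}$$

Finally, $\|z-h^*\|\le\|z-y\|+L\|h-h^*\|$ implies

$$ab\|z-h^*\|^2\le2G+2F_k. \tag{14}$$

Since $z_{k+1}=z-\alpha v$, inequalities (12)–(14) yield

$$\|z_{k+1}-h^*\|^2\le q\|z_k-h^*\|^2-\alpha(1-6\alpha)F_k-\alpha(1-4\alpha)G+\alpha(1+4\alpha)N.$$

Drop the term in $G$, multiply by $q^{K-1-k}$, and sum over $k<K$. The weights sum to $(1-q^K)/(1-q)$ and $z_0=0$, so

$$(1-6\alpha)\,\mathbb EF_J\le(1+4\alpha)N+\frac{(1-q)q^K}{\alpha(1-q^K)}\|h^*\|^2.$$

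Dividing by $(1-6\alpha)b$ and using $1-q\le\alpha^2b$ proves (9). $\square$

*Proof of Corollary 1.* The conditions (10) are equivalent to $\kappa_\infty<\epsilon$ and $\kappa_2<\epsilon$.

In the supremum norm, choose $K$ with $\epsilon_K\le\epsilon$, and let $D_0=0$ and $D_t=\delta_t+\epsilon D_{t-1}$. By induction and Theorem 2(a), $D_t$ bounds the initial error of task $t$, and $\epsilon D_t$ bounds its final error.

In the $L_2$-norm, choose $\alpha$ and $K$ so that the coefficient in (9) is at most $\epsilon^2$. Conditioning on the earlier tasks and applying Jensen's inequality, the expected final errors satisfy $e_t\le\epsilon(e_{t-1}+\delta_t)$, with $e_0=0$. Unrolling either recursion gives the claim. $\square$

*Proof of Proposition 1.* We sample one term of an ensemble, as in Maurey's empirical method. For $1<p<\infty$, the space $L_p$ is uniformly smooth (Lindenstrauss & Tzafriri, 1979). That is, there is a function $\varsigma_p(s)=o(s)$ as $s\to0$ such that

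$$\tfrac12(\|u+v\|+\|u-v\|)\le1+\varsigma_p(s)\qquad\text{whenever }\|u\|\le1,\ \|v\|\le s.$$

If $h^*=0$, the scheme below returns zero. Otherwise, rescale so that $\|h^*\|=1$. Choose $K$ with $2\lambda^K\le(1-L)/2$, and use the targets $z_1=Uh_0$ and $z_{k+1}=z_k-f_k$. Then $\|z_{k+1}\|\le2\lambda^k$ and $\|f_k\|\le4$.

Let $g=Kf_J$, with $J$ uniform on $\{1,\dots,K\}$, and output $sg$ for some $s\in(0,1]$. Since $\mathbb Eg=z_1-z_{K+1}$, we have $\|h^*-\mathbb Eg\|\le(1+L)/2$. Thus

$$\|h^*-s\mathbb Eg\|\le d\triangleq1-s(1-L)/2,\qquad d\in[1/2,1).$$

For an independent copy $g'$, the difference $g'-g$ is symmetric and has norm at most $8K$. Jensen's inequality and uniform smoothness give

$$\mathbb E\|h^*-sg\|\le\mathbb E\|h^*-s\mathbb Eg+s(g'-g)\|\le d\big(1+\varsigma_p(16Ks)\big).$$

This is below one for sufficiently small $s$. $\square$

*Proof of Theorem 4.* (a) Suppose that $\|h_k-h^*\|_\infty\le\rho_\infty^kD$. Apply Lemma 1 with $y=Uh_k-h_k$, $g=h^*-h_k$, and $R=L\rho_\infty^kD$. The new error is at most $(L+\lambda(1-L))\rho_\infty^kD=\rho_\infty^{k+1}D$.

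(b) Let $\rho=\rho_2$, $\omega=L/\lambda$, and $\tau=(1-\lambda^2)/(1+L\lambda)^2$. Direct calculation gives

$$\rho^2+\tau(1-L^2)=1,\qquad\frac{\rho^2}{1+\omega}+\tau=\frac1{1+L\lambda}. \tag{15}$$

For $k\ge1$, define $m_k=z_k-Sz_k$ and

$$\Phi_k=\|h^*-h_k-m_k\|^2+\omega\|m_k\|^2.$$

Fix $k\ge0$, and write $x=h^*-h_k$, $g=Uh_k-h_k$, and $z=z_{k+1}$. Since $h_{k+1}+m_{k+1}=h_k+z$, assumption (1) gives

$$\|x-g\|\le L\|x\|,\qquad\Phi_{k+1}\le\|x-z\|^2+L\lambda\|z\|^2. \tag{16}$$

For $k\ge1$, we have $z=\rho^2m_k+\tau g$. By the first identity in (15),

$$\|x-z\|^2=\rho^2\|x-m_k\|^2+\tau\big(\|x-g\|^2-L^2\|x\|^2\big)+\|z\|^2-\rho^2\|m_k\|^2-\tau\|g\|^2.$$

By the Cauchy–Schwarz inequality and the second identity,

$$(1+L\lambda)\|z\|^2\le\rho^2(1+\omega)\|m_k\|^2+\tau\|g\|^2.$$

Substituting both into (16) gives $\Phi_{k+1}\le\rho^2\Phi_k$.

For $k=0$, we have $z=sg$ with $s=1/(1+L\lambda)$, and $s(1-s)=L\lambda s^2$. Hence

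$$\Phi_1\le\|x-sg\|^2+s(1-s)\|g\|^2=(1-s)\|x\|^2+s\|x-g\|^2\le L\rho\|h^*\|^2.$$

A last application of Cauchy–Schwarz gives, for $k\ge1$,

$$\|h^*-h_k\|^2\le(1+1/\omega)\Phi_k\le(L+\lambda)\rho^{2k-1}\|h^*\|^2=(1+L\lambda)\rho^{2k}\|h^*\|^2.\qquad\square$$

### A.2 LOWER BOUNDS

We use counting measure on $\mathcal X$, since normalizing it changes none of the ratios. For randomized schemes, it suffices to construct a random instance, because averaging then yields a fixed instance with at least the same probability of large error.

The first lemma builds supremum-norm contractions that reveal their fixed point one block at a time.

**Lemma 2.** *Let $1=\eta_0>\dots>\eta_K>0$, and partition $\mathcal X$ into blocks $\mathcal X_0,\dots,\mathcal X_K$. Let $h^*,c_1,\dots,c_K$ be functions such that, on each $\mathcal X_j$ with $j\ge1$,*

$$|h^*-c_j|\le L\eta_{j-1},\qquad|c_{k+1}-c_k|\le L(\eta_{k-1}-\eta_k)\quad(1\le k<j). \tag{17}$$

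*Call $h$ $k$-far if $\max_{\mathcal X_k}|h-h^*|\ge\eta_k$. There is an $L$-Lipschitz map $U$ with fixed point $h^*$ and the following property. If $k<K$ and $h$ is $k$-far, then $Uh$ is determined by $h$, by $c_1,\dots,c_{k+1}$, and by the values of $h^*$ on $\mathcal X_0,\dots,\mathcal X_k$.*

*Proof.* The function

$$\Delta(h)=\max_{0\le j\le K}\min\Big\{\eta_j,\max_{\mathcal X_j}|h-h^*|\Big\}\in[0,1]$$

is 1-Lipschitz and vanishes at $h^*$. For $x\in\mathcal X_0$, let $\varphi_x\equiv h^*(x)$. For $x\in\mathcal X_j$ with $j\ge1$, let $\varphi_x$ interpolate linearly the values

$$\varphi_x(0)=h^*(x),\qquad\varphi_x(\eta_{k-1})=c_k(x)\quad(1\le k\le j).$$

By (17), each $\varphi_x$ is $L$-Lipschitz. Hence $(Uh)(x)=\varphi_x(\Delta(h))$ is $L$-Lipschitz and fixes $h^*$.

If $h$ is $k$-far, then $\Delta(h)\ge\eta_k$, and the blocks $j>k$ do not affect $\Delta(h)$. For $x$ in those blocks, the restriction of $\varphi_x$ to $[\eta_k,1]$ depends only on $c_1,\dots,c_{k+1}$. For $x$ in the other blocks, all of $\varphi_x$ is determined by the stated data. $\square$

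The second lemma hides the fixed point in a ball that single residuals are unlikely to hit.

**Lemma 3.** *Let $S$ take values in a set $\mathcal F$ closed under scalar multiplication. Fix a function $c$ and $r>0$. Let $h^*$ be random with constant norm, $\|h^*-c\|\le Lr$, and $\Pr(\|h-h^*\|<r)\le\zeta$ for each $h\in\mathcal F$. Then there is an $L$-Lipschitz map $U$ with fixed point $h^*$ on which every single-residual scheme has $\|h_K-h^*\|\ge r$ with probability at least $1-(K+1)\zeta$.*

*Proof.* Define

$$Uh=c+\max\{0,\,1-\|h-h^*\|/r\}\,(h^*-c).$$

This map is $L$-Lipschitz, fixes $h^*$, and equals $c$ outside the open ball of radius $r$ around $h^*$. Run the scheme against the constant map $c$. Its iterates $h_0,\dots,h_K$ lie in $\mathcal F$ and are independent of $h^*$. With the stated probability, they all avoid the ball, and then the run against $U$ is identical. $\square$

*Proof of Theorem 5.* (a) We apply Lemma 2 with $\eta_k=\epsilon_k$ and the positive constant functions $c_k=1-L\epsilon_{k-1}$. Let $\mathcal X_0$ be one point, where $h^*=1$. Each other block consists of $m$ pairs of points. On $\mathcal X_j$, set $h^*=c_j\pm L\epsilon_{j-1}$, with independent uniform signs at all points. Then (17) holds and $\|h^*\|_\infty=1$.

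Within each pair, $S$ multiplies the entry of larger modulus by $1+\lambda$ and the other by $1-\lambda$, breaking ties in a fixed way. It leaves $\mathcal X_0$ unchanged, and so satisfies (1). For any scalar multiple $h$ of an output of $S$, each pair can be ordered as $(x,x')$ with

$$(1+\lambda)|h(x)|\le(1-\lambda)|h(x')|.$$

The two values therefore cannot both lie in $((1-\lambda)c_j,(1+\lambda)c_j)$. Hence every pair in $\mathcal X_j$ contains a point with $|h-c_j|\ge\lambda c_j$. For at least one of the two signs at that point, (11) gives

$$|h-h^*|\ge\lambda c_j+L\epsilon_{j-1}=\epsilon_j.$$

A fixed $h$ of this form is thus $j$-far with probability at least $1-2^{-m}$.

The iterate $h_0=0$ is $0$-far. Consider the event that $h_i$ is $i$-far for all $i<k$. By Lemma 2 and induction, this event, and the iterate $h_k$ on it, are determined by the scheme's randomness and the signs in blocks before $\mathcal X_k$. Conditionally on the event, $h_k$ is therefore $k$-far with probability at least $1-2^{-m}$. Choosing $m$ with $K2^{-m}\le\delta$ proves (a).

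(b) Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$, and let $S$ be a least-squares projection onto

$$\mathcal F=\{f:|f(0)|\le\sqrt{1-\lambda^2}\,\|f\|\}.$$

This set consists of the lines whose angle with $\mathbb Re_0$ is at least $\arcsin\lambda$. Every vector is within angle $\arcsin\lambda$ of such a line, so $S$ satisfies (1). Moreover, $c=e_0$ has distance at least $\lambda$ from $\mathcal F$.

Let $r=\epsilon/\sqrt{1-L^2\epsilon^2}$ and $h^*=c+Lre_I$, with $I$ uniform on $\{1,\dots,m\}$. Then $r=\epsilon\|h^*\|$, and $\epsilon<\kappa_2$ means that $(1-L^2)r^2<\lambda^2$. If $h\in\mathcal F$ and $\|h-h^*\|<r$, then $\|h-c\|<2r$, and expanding $\|h-h^*\|^2$ gives

$$2Lr\,h(I)>\lambda^2-(1-L^2)r^2>0.$$

The number of indices $I$ compatible with these two inequalities is bounded independently of $h$ and $m$. Lemma 3 applies with $\zeta=O(1/m)$.

(c) Increasing $\epsilon$ slightly, we may assume that $p=1/(1+L\epsilon)$ is rational. Take $m$ such that $pm$ is an integer, and in $\mathbb R^{m+1}$ let

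$$\mathcal F=\Big\{f:|f(0)|\ge\lambda\sum_{i=1}^m|f(i)|\Big\}.$$

Let $S$ increase the modulus of coordinate $0$ just enough to enter $\mathcal F$, which satisfies (1). Let $c=(0,1/m,\dots,1/m)$, and let $h^*$ equal $c$ on a uniformly random subset of $\{1,\dots,m\}$ of size $pm$, and zero elsewhere. With $r=\epsilon p$, we have $\|h^*\|=p$ and $\|h^*-c\|=1-p=Lr$. For $h\in\mathcal F$,

$$\mathbb E\|h-h^*\|\ge\sum_{i=1}^m\Big(p\,|h(i)-1/m|+(1-p+\lambda)|h(i)|\Big)\ge\min\{p,1-p+\lambda\}>r.$$

The last step is exactly the pair of assumptions on $\epsilon$. Up to a constant, $\|h-h^*\|$ is a sum of $pm$ numbers sampled without replacement from a population in $[-1/m,1/m]$, so its variance is at most $1/m$. By Chebyshev's inequality, Lemma 3 applies with $\zeta=O(1/m)$. $\square$

*Proof of Theorem 6.* In both norms, we construct the instance while the scheme runs. A repeated target receives its earlier answer, and $S$ is the identity on targets that are never submitted. Thus $S$ is a well-defined map.

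**Supremum norm.** We use Lemma 2 with $\eta_k=\rho_\infty^k$ and $|\mathcal X_j|=2^j$. Let $R_0=1$, $R_k=L\eta_{k-1}$ for $k\ge1$, and $c_0=0$. A *$k$-certificate* is a vector $\nu$ with

$$\|\nu\|_1=1,\qquad\langle\nu,f_i\rangle=0\ \ (i\le k),\qquad\langle\nu,c_k\rangle\ge\eta_k-R_k.$$

We maintain the invariant that, after $k$ regressions, each block $\mathcal X_j$ with $j\ge k$ supports $2^{j-k}$ disjointly supported $k$-certificates. For $k=0$, we take the unit point masses.

Let $\xi_k$ be the sign of these certificates on their supports, and zero elsewhere. Define

$$h^*=c_k+R_k\xi_k\ \text{ on }\mathcal X_k,\qquad c_{k+1}=c_k+(R_k-R_{k+1})\xi_k\ \text{ if }k<K.$$

These choices satisfy (17). By telescoping, $|h^*|\le1$, with equality on $\mathcal X_0$. The certificate in $\mathcal X_k$ gives $\langle\nu,h^*-h\rangle\ge\eta_k$ for every $h\in\mathrm{span}(f_1,\dots,f_k)$. All these functions are $k$-far. For $k=K$, this is the claim. For $k<K$, Lemma 2 lets us answer their backups from the data fixed so far.

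It remains to restore the invariant after the next target $z$. Every certificate in a later block satisfies

$$\langle\nu,c_{k+1}\rangle\ge\eta_k-R_{k+1}=(1-L)\eta_k\triangleq d,$$

while the next round requires only $\eta_{k+1}-R_{k+1}=\lambda d$. If $z$ is a repeated target, we keep half of the certificates in each block.

Otherwise, pair the certificates within each block. Rescale each pair $\nu,\nu'$ so that both have inner product one with $c_{k+1}$, and hence $\ell_1$-norm at most $1/d$. Order them so that $|\langle\nu,z\rangle|\le|\langle\nu',z\rangle|$. Set $f_{k+1}=(1-\lambda)z$ on the support of $\nu$, $f_{k+1}=(1+\lambda)z$ on the support of $\nu'$, and $f_{k+1}=z$ outside all pairs. This respects (1).

There is a number $s$ with $|s|\le(1-\lambda)/(1+\lambda)$ and $\langle\nu-s\nu',f_{k+1}\rangle=0$. Moreover,

$$\frac{\langle\nu-s\nu',c_{k+1}\rangle}{\|\nu-s\nu'\|_1}\ge\frac{1-|s|}{1+|s|}\,d\ge\lambda d.$$

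After normalization, $\nu-s\nu'$ is a $(k+1)$-certificate, and the invariant holds.

**$L_2$-norm.** We work in $\mathbb R^{2K+2}$. Let $\rho=\rho_2$ and $\sigma=\sqrt{1-\lambda^2}$, and fix a unit vector $u_0$. When $z_k$ is submitted, choose a unit vector $e_k$ orthogonal to $u_0,e_1,\dots,e_{k-1},z_1,\dots,z_k$, and set

$$u_k=\lambda u_{k-1}+\sigma e_k,\qquad w_k=\sigma u_{k-1}-\lambda e_k.$$

For a new target, answer $f_k=z_k-\langle z_k,u_k\rangle u_k$. The regression error is $\lambda|\langle z_k,u_{k-1}\rangle|\le\lambda\|z_k\|$, as required.

After round $K$, choose a unit vector $e_{K+1}$ orthogonal to all the previous vectors and targets, and set $w_{K+1}=\sqrt{1-L^2}\,u_K+Le_{K+1}$. By induction, $w_1,\dots,w_k,u_k$ are orthonormal for each $k\le K$, and therefore so are $w_1,\dots,w_{K+1}$. Hence the map

$$Uh=\sqrt{1-L^2}\,u_0+L\sum_{j=1}^{K+1}\langle h,w_j\rangle e_j$$

is $L$-Lipschitz.

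Each $f_k$ is orthogonal to $u_k$ and to all $e_j$ with $j>k$, and therefore to all $w_j$ with $j>k$. Thus the backup of any function in $\mathrm{span}(f_1,\dots,f_k)$ uses only vectors that are already chosen. In addition, $h_K$ is orthogonal to $w_{K+1}$.

We claim that the fixed point is the unit vector

$$h^*=\sqrt{1-\rho^2}\sum_{j=1}^K\rho^{j-1}w_j+\rho^Kw_{K+1}.$$

Indeed, for $j\le K$,

$$w_j-Le_j=\frac{1+L\lambda}{\sigma}(u_{j-1}-\rho u_j),\qquad\sqrt{1-\rho^2}=\frac{\sigma\sqrt{1-L^2}}{1+L\lambda}.$$

Together with $w_{K+1}-Le_{K+1}=\sqrt{1-L^2}\,u_K$, this gives

$$h^*-L\sum_{j=1}^{K+1}\langle h^*,w_j\rangle e_j=\sqrt{1-L^2}\Big(\sum_{j=1}^K(\rho^{j-1}u_{j-1}-\rho^ju_j)+\rho^Ku_K\Big)=\sqrt{1-L^2}\,u_0.$$

Hence $Uh^*=h^*$, and $\|h_K-h^*\|\ge\langle h^*-h_K,w_{K+1}\rangle=\rho^K$. $\square$
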